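# Generalized Hamming Weights Determine the Tail Exponent of Download Time in Exponential Fork-Join Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of a storage code protects users from very slow downloads. Content is stored on $n$ disks with an arbitrary linear $(n,k)$ code. Poisson requests are forked to all disks, read times are independent and exponential, and a read is cancelled once its request can compute the block. We show that the stability region and the exponential decay rate of the download time are explicit functions of the code's generalized Hamming weights. At all but finitely many stable arrival rates, the tail is asymptotic to a pure exponential. For MDS codes we find the form of the tail at every stable load. When $1<k<n$ there is one phase transition: large backlogs are caused by $n-k+1$ disks below it and by all $n$ disks above it. Among MDS codes of length $n$, full replication and no redundancy tie for the worst exponent. The MDS property itself is often unnecessary. Explicit codes that XOR at most two data blocks attain the MDS exponent at all loads in $[1/2,1)$.

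## I. Introduction

Users of cloud storage care about the chance of a very slow download as well as about its average duration. Erasure coding affects both, since a request can go to every disk and finish when enough of them have answered.

Joshi, Liu and Soljanin [1], [2] modeled this by the $(n,k)$ fork-join system, in which a maximum distance separable (MDS) code lets any $k$ of $n$ disks complete a request. They bounded the mean response time and studied its distribution by simulation. Parag, Bura and Chamberland [3] and Badita, Parag and Chamberland [4] described MDS and repetition storage as tandem queues with pooled servers, and obtained further bounds and approximations for the mean. Gao, Iravani and Perry [5] recently proved stability conditions for the $(n,k)$ system, allowing unequal servers. Simplex codes were analyzed in [6] for downloading individual data blocks.

Less is known about the tail. Its exponent is classical for $k=1$, an $M/M/1$ queue, and for $k=n$ (see, e.g., [7]). Tail bounds are available when redundant reads are never cancelled [8] and when each request goes to only $k$ disks [9]. The survey [10, Table 1.2] records no tail characterization for fork-join scheduling.

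In this paper we let the code be any linear code and ask what the queue needs from it. The answer is its weight hierarchy $d_1,\dots,d_k$, introduced by Wei [11] for the wiretap channel. Each $d_j$ defines a single-server queue with Erlang service. The key contribution is that, with Poisson requests, exponential reads and immediate cancellation of useless reads, the worst of these $k$ queues gives exactly the stability region and the tail exponent. To our knowledge the exponent is new even for MDS codes with $1<k<n$.

Our proofs build on three earlier ideas. Grouping jobs by their progress comes from [3], [4]. For MDS codes, the variables $S_j$ below are the partial sums of ordered queue lengths used in [5]. Obtaining exact asymptotics from a Markov additive process with a negligible boundary follows Foley and McDonald [13], who also found pooled and unpooled regimes for join-the-shortest-queue.

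Section II defines the model, and Section III explains how subcodes create bottlenecks. Section IV determines the stability region and the tail. Section V applies the results to the choice of code, and Section VI concludes.

## II. The Content Access Model

Content of unit size is split into $k$ blocks and encoded with a $k$-dimensional linear code $C\subseteq\mathbb F_q^n$. Disk $e$ stores coded block $e$. As in [1], read times are independent and exponential with rate $\mu'=k\mu$, and requests are Poisson with rate $\lambda>0$. We call $\rho=\lambda/(n\mu)$ the *load*.

**Definition 1 ($C$ fork-join system).** Each job places a task in the first-come-first-served queue of every disk. A task, whether waiting or in service, is withdrawn as soon as its block is a linear combination of the blocks its job has received. The job leaves when it has received $k$ blocks.

For an MDS code, a job's tasks are withdrawn only when it leaves, so this is the $(n,k)$ fork-join system of [1]. The system is *stable* if its Markov chain is positive recurrent. We then write $T$ for the stationary response time and $N$ for the stationary number of jobs.

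## III. Subcodes as Bottlenecks

The support of a subcode $D\subseteq C$ is the set of coordinates at which some word of $D$ is nonzero. The generalized Hamming weights are

$$d_j=\min\{|\operatorname{supp}D| : \dim D=j\},\qquad 1\le j\le k.$$

Thus $d_1$ is the minimum distance. The weights increase strictly and satisfy $d_j\le n-k+j$, with equality for MDS codes [11].

Blocks outside $\operatorname{supp}D$ cannot distinguish codewords that differ by an element of $D$. Every job therefore needs at least $j$ reads from a certain set of $d_j$ disks. At best, these disks act as one server that performs $j$ exponential phases of rate $d_j\mu'$ per job.

This $M/E_j/1$ queue is stable exactly when $j\lambda<d_j\mu'$. By the Cramér–Lundberg theorem [15, Ch. XIII], its waiting time then has tail asymptotic to a positive multiple of $e^{-\theta_jt}$, where $\theta_j$ is the unique root in $(0,d_j\mu')$ of

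$$\Big(1+\frac{\theta_j}{\lambda}\Big)\Big(1-\frac{\theta_j}{d_j\mu'}\Big)^j=1. \tag{1}$$

In particular, $\theta_1=d_1\mu'-\lambda$. We will show that there are no other bottlenecks.

We use three standard facts. The first two concern irreducible chains on countable spaces [14, Chs. 11, 14, 16].

* **Drift.** Let $\mathcal L$ be a generator with bounded rates. If $V\ge0$ has finite sublevel sets and $\mathcal LV\le K-\delta V$ with $\delta>0$, the chain is positive recurrent. In stationarity, $\mathcal LV\le g-f$ with $V,f,g\ge0$ implies $\mathrm E[f]\le \mathrm E[g]$. Also, $\mathrm E[\mathcal Lf]=0$ for integrable $f$.
* **Geometric ergodicity.** Let $P$ be an aperiodic transition matrix. Suppose that $v\ge1$ has finite sublevel sets and $Pv\le\kappa v+K$ with $\kappa<1$. Then $P$ has a stationary law, and its powers converge geometrically in operator norm on $\ell^1(v)$. This is the space of measures $\nu$ with finite norm $\sum_\xi|\nu(\xi)|v(\xi)$.
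* **Distributional Little's law** [16]. Suppose that arrivals are Poisson, jobs leave in order of arrival, and no job is affected by later ones. Then $N$ is distributed as the number of arrivals in an independent interval of length $T$. Hence

$$\mathrm E[e^{sN}]=\mathrm E[e^{\lambda(e^s-1)T}]. \tag{2}$$

## IV. Fork-Join Queues with a Linear Code

In the proofs we choose the time unit so that $\mu'=1$. In this section $K$ and $\delta$ denote positive constants that do not depend on the state and may change between lines.

### A. System State

Give each disk an independent Poisson clock of rate 1. At a tick, the disk completes its first task, if it has one.

A job that has received the blocks in a set $A$ has *residual subcode*

$$U=\{c\in C: c_e=0\text{ for all }e\in A\}.$$

The job has a task at disk $e$ exactly when $e\in\operatorname{supp}U$. Completing this task replaces $U$ by $\{c\in U:c_e=0\}$. We call $\dim U$ the *rank* of the job. It is the number of blocks the job still needs.

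List the jobs from oldest to youngest. Their residual subcodes are nested:

$$0\ne U_1\subseteq U_2\subseteq\dots\subseteq U_N\subseteq C. \tag{3}$$

Indeed, if disk $e$ serves job $i>1$, then every word of $U_{i-1}$ vanishes at $e$, so (3) is preserved. The lists reachable from the empty list form an irreducible Markov chain, whose generator we denote by $\mathcal L$. Jobs leave in order and are unaffected by later jobs, so (2) applies.

Let $Y_j$ be the number of jobs of rank $j$, and put

$$S_j=\sum_{i=1}^N\min(\dim U_i,j),\qquad 0\le j\le k+1.$$

Then $S_0=0$, $S_1=N$, $S_{k+1}=S_k$, and

$$2S_j=S_{j-1}+S_{j+1}+Y_j,\qquad 1\le j\le k. \tag{4}$$

For $j\le k$, an arrival raises $S_j$ by $j$. A tick lowers it by one if it serves a job of rank at most $j$, and otherwise leaves it unchanged. If $Y_j>0$, all jobs of rank $j$ share one subcode $U$. By (3), the ticks that lower $S_j$ are exactly those in $\operatorname{supp}U$, which has at least $d_j$ elements. Therefore, for $s>0$,

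$$\mathcal L e^{sS_j/j}\le-\phi_j(s)\,e^{sS_j/j}\quad\text{on }\{Y_j>0\}, \tag{5}$$

where

$$\phi_j(s)=d_j(1-e^{-s/j})-\lambda(e^s-1).$$

The function $\phi_j$ is strictly concave and vanishes at 0. If $j\lambda<d_j$, it has a unique positive zero $s_j$, which is simple, and $\theta_j=\lambda(e^{s_j}-1)$. When this holds for every $j$, we put $s^*=\min_j s_j$.

### B. Stability and the Tail Exponent

Inequality (5) gives no information when $Y_j=0$. In that case, however, (4) makes $S_j$ the average of its neighbors. The next lemma combines the two observations.

**Lemma 1.** Suppose that $j\lambda<d_j\mu'$ for all $j$. Then the system is stable. Moreover, let $0=a_0,a_1,\dots,a_k$ be a concave nondecreasing sequence with $a_j\ge j/s_j$ for $j\ge1$. Then $\mathrm E[e^{S_j/b}]<\infty$ whenever $b>a_j$.

*Proof.* Such sequences exist, for example $a_j=j/s^*$. Fix $\epsilon>0$, and put $b_j=a_j+\epsilon\sqrt j$ for $j\le k$ and $b_{k+1}=b_k$. Since $b_0,\dots,b_k$ is strictly concave and strictly increasing,

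$$\gamma=\max_{1\le j\le k}\frac{b_{j-1}+b_{j+1}}{2b_j}<1.$$

Let $V_j=e^{S_j/b_j}$ and $V=\sum_{j=1}^kV_j$. If $Y_j>0$, then $\mathcal LV_j\le-\delta V_j$ by (5), because $0<j/b_j<s_j$.

If $Y_j=0$, then (4) gives $2S_j\le(b_{j-1}+b_{j+1})\log V$, so $V_j\le V^\gamma$. In every state we have $\mathcal LV_j\le KV_j$. Summing over $j$,

$$\mathcal LV\le-\delta V+KV^\gamma\le-\tfrac{\delta}{2}V+K.$$

The sublevel sets of $V$ are finite, so the system is stable and $\mathrm E[V]<\infty$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Theorem 1 (Stability and Tail Exponent).** The $C$ fork-join system is stable if and only if

$$\lambda<\mu'\min_{1\le j\le k}\frac{d_j}{j}.$$

In that case, with $\theta_j$ given by (1),

$$\lim_{t\to\infty}-\frac1t\log\Pr(T>t)=\theta(C):=\min_{1\le j\le k}\theta_j .$$

*Proof.* Under the stated condition, Lemma 1 with $a_j=j/s^*$ gives stability and $\mathrm E[e^{sN}]<\infty$ for $s<s^*$. By (2), $\mathrm E[e^{\vartheta T}]<\infty$ for $\vartheta<\theta(C)$. Markov's inequality gives the upper bound on the tail.

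For the converse, fix a subcode $D$ of dimension $j$ and support size $d_j$, and let $W=\sum_i\dim(U_i\cap D)$. An arrival raises $W$ by $j$. A tick in $\operatorname{supp}D$ lowers it by at most one, and other ticks leave it unchanged.

Let $Z$ rise by $j$ at each arrival and fall by one, if positive, at each tick in $\operatorname{supp}D$. Then $Z$ counts the phases in the $M/E_j/1$ queue of Section III. If both systems start empty, $W\ge Z$ at all times. When $j\lambda\ge d_j$, the probability that $Z=0$ tends to zero, so the fork-join system is not stable.

Now suppose that the system is stable. A job cannot leave until it and all older jobs contribute zero to $W$. This takes at least $W\ge Z$ ticks in $\operatorname{supp}D$, with both values taken just after its arrival. It therefore leaves no earlier than in the $M/E_j/1$ queue. Choosing $j$ to minimize $\theta_j$, we get a constant $c_0>0$ such that, for all $t\ge0$ and integers $\ell\geq0$,

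$$\Pr(T>t)\ge c_0e^{-\theta(C)t},\qquad \Pr(N\ge\ell)\ge c_0e^{-s^*\ell}. \tag{6}$$

The second bound follows from the first by the distributional Little's law, on averaging over the time of the $\ell$th arrival. ∎

**Remark 1.** A code is stable at every load $\rho<1$ exactly when $d_j/j\ge n/k$ for all $j$. For codes of full support, this is semistability in the sense of Randriambololona [12]. It holds whenever the automorphism group is transitive on coordinates, as for cyclic and Reed–Muller codes. Indeed, $\operatorname{supp}D$ meets every information set in at least $\dim D$ coordinates. Averaging over the images of one information set gives $|\operatorname{supp}D|\,k/n\ge\dim D$.

**Remark 2.** The proof uses $d_j\mu'$ only as the least total service rate on the support of a $j$-dimensional subcode. With this replacement, Theorem 1 also holds for disks with unequal rates.

### C. Exact Tail Asymptotics

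Assume from now on that the system is stable. The minimum in Theorem 1 is attained at a single index for all but finitely many $\lambda$. To see this, note that $s_i=s_j=s$ with $i<j$ forces

$$\frac{1-e^{-s/i}}{1-e^{-s/j}}=\frac{d_j}{d_i}.$$

The left side is strictly decreasing in $s$, since $x/(e^x-1)$ is. Thus each pair $i,j$ allows at most one $s$, and $s$ determines $\lambda$.

Let $J$ be the largest minimizing index. We treat two cases together, the second being needed for MDS codes.

* **Case A:** $J$ is the only minimizer.
* **Case B:** $k\ge2$ and the minimizers are exactly $1$ and $J=k$.

The *head* $\xi$ is the part of the list (3) formed by the jobs of rank less than $J$. Put

$$M=\frac{S_J}{J},\qquad \bar M=\frac{S_{J-1}+S_{J+1}}{2J},\qquad R_j=S_j-jM\quad(0\le j\le J).$$

Jobs outside the head contribute zero to $R_j$, and each $R_j$ is a nonnegative function of $\xi$. We have $R_0=R_J=0$ and $N=M+R_1$, and the head contains at most $JR_1$ jobs. By (4),

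$$2R_j=R_{j-1}+R_{j+1}+Y_j\quad(1\le j<J),\qquad Y_J=2J(M-\bar M). \tag{7}$$

Below, $D$ ranges over the $J$-dimensional subcodes with support size $d_J$. Let $\Omega_D$ be the set of states in which some job has residual subcode $D$. These sets are disjoint, and we write $\Omega$ for their union. A transition changes only one job. Hence the common subcode of the rank-$J$ jobs can change only by passing through a state with $Y_J=0$.

In $\Omega_D$, an arrival raises $M$ by one and preserves $\xi$. A tick outside $\operatorname{supp}D$ preserves both. A tick in $\operatorname{supp}D$ lowers $M$ by $1/J$ and serves either a job in the head or the oldest job with subcode $D$. Let $P_D$ be the transition matrix of the head under a uniformly chosen tick in $\operatorname{supp}D$.

The matrix $P_D$ is irreducible on the nested lists of nonzero residual subcodes properly contained in $D$. We can empty any such list by repeatedly serving its oldest job. We can also build any such list, oldest job first: to produce $U_i$, use ticks in $\operatorname{supp}D\setminus\operatorname{supp}U_i$, which do not affect older jobs.

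**Lemma 2.** In Cases A and B there are $s'>s^*$ and positive numbers $\sigma_1,\dots,\sigma_{J-1}$, with $\sigma_j>s^*$ whenever $s_j>s^*$, such that the following holds for

$$H=1+\sum_{j=1}^{J-1}H_j,\qquad H_j=e^{\sigma_jR_j/j}.$$

(a) $\mathrm E[e^{s'\bar M}]<\infty$ and $\mathrm E[e^{s'M};\Omega^c]<\infty$.

(b) $\mathrm E[e^{sM}H]<\infty$ for all $s<s^*$.

(c) $P_DH\le\kappa H+K$ for some $\kappa<1$ and every $D$.

*Proof.* (a) Since $s_j>s^*$ for $j>J$, the sequence $a_j=(j-\epsilon(j-J)^+)/s^*$ satisfies the hypotheses of Lemma 1 for small $\epsilon>0$. With $a_{k+1}=a_k$, we have $a_{J-1}+a_{J+1}<2J/s^*$. Hölder's inequality gives $\mathrm E[e^{s'\bar M}]<\infty$ for some $s'>s^*$.

On $\{Y_J=0\}$ we have $M=\bar M$. It remains to treat $\Omega'=\{Y_J>0\}\setminus\Omega$, where $S_J$ falls at rate at least $d_J+1$. Let $f=e^{s'M}\mathbf 1_{\Omega'}$. On $\Omega'$,

$$\mathcal Lf\le-\big[\phi_J(s')+1-e^{-s'/J}\big]f,$$

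and the bracket is positive once $s'$ is close enough to $s^*$. Since $\Omega'$ is entered only from $\{Y_J=0\}$, we get $\mathcal Lf\le-\delta f+Ke^{s'\bar M}$ everywhere. Hence $\mathrm E[f]<\infty$.

(b) For a new small $\epsilon>0$, define

$$\frac1{\sigma_j}=\frac1{s^*}+\epsilon(m-j),\qquad 0\le j\le J,$$

where $m=0$ in Case A and $m=3/2$ in Case B. Let $I=\{1\le j<J:s_j>s^*\}$. Then $\sigma_j>s^*$ for $j\in I$. The only index from $1$ to $J-1$ outside $I$ is $j=1$ in Case B, and there $\sigma_1<s^*$.

The sequence $j/\sigma_j$ is strictly concave. As in Lemma 1, (7) yields a $\gamma<1$ such that

$$H_j\le H^\gamma\quad\text{whenever }Y_j=0. \tag{8}$$

For $j\in I$ consider

$$F_j=e^{sM}H_j=\exp\big(\sigma_jS_j/j+(s-\sigma_j)M\big).$$

Rates and jumps are bounded. On $\{Y_j>0\}$, (5) therefore gives $\mathcal LF_j\le(-\phi_j(s^*)+o(1))F_j$ as $\epsilon\to0$ and $s\to s^*$, uniformly in the state. Here $\phi_j(s^*)>0$.

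Fix $\epsilon$ small and let $s^*-\epsilon<s<s^*$. Using (8) for the indices with $Y_j=0$, the sum $F=\sum_{j\in I}F_j$ satisfies

$$\mathcal LF\le-\delta F+Ke^{sM}H^\gamma\le-\tfrac\delta2e^{sM}H+Kg,$$

where $g=e^{sM}H-F\ge e^{sM}$. In Case A, $g=e^{sM}\le e^{sN}$. In Case B, $g=e^{sM}(1+H_1)\le2e^{\max(s,\sigma_1)N}$. In both cases $g$ is integrable by Lemma 1. This proves (b) for these $s$, and hence for all smaller $s$.

(c) A step of $P_D$ raises $R_j$ by $j/J$, and also lowers it by one if $S_j$ falls. When $Y_j>0$, the latter has probability at least $d_j/d_J$. In that case $P_DH_j\le\chi_j(\sigma_j)H_j$, where

$$\chi_j(\sigma)=e^{\sigma/J}\Big[1-\frac{d_j}{d_J}(1-e^{-\sigma/j})\Big].$$

Since $\phi_J(s^*)=0$, we have $\chi_j(s^*)=1-e^{s^*/J}\phi_j(s^*)/d_J$. Thus $\chi_j(\sigma_j)<1$ for $j\in I$, provided $\epsilon$ was chosen small enough. In Case B, $\chi_1$ is strictly convex and equals 1 at both $0$ and $s^*$, so $\chi_1(\sigma_1)<1$ as well.

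By (8), the indices with $Y_j=0$ contribute at most $KH^\gamma$ to $P_DH$. Since $\gamma<1$, this proves (c). ∎

Fix $\alpha\in(0,1)$ with $\alpha\sigma_j>s^*$ for all $j\in I$, and put $v=H^\alpha$. The next lemma isolates the singularity at $s^*$.

**Lemma 3.** In Cases A and B, each $P_D$ has a stationary law $\pi_D$, and there are constants $c_D\ge0$ with the following property. Let $g_s(\xi)$ be analytic in $s$ on a fixed complex neighborhood of $s^*$, with $|g_s|\le v$ there. Then

$$\mathrm E[e^{sM}g_s(\xi)]-\frac{\sum_Dc_D\,\pi_D(g_{s^*})}{s^*-s},$$

defined for real $s$ just below $s^*$, extends analytically to a neighborhood of $s^*$.

*Proof.* By Hölder's inequality,

$$\mathrm E\big[e^{(\alpha s+(1-\alpha)s')M}v;\Omega^c\big]\le \mathrm E[e^{sM}H]^\alpha\,\mathrm E[e^{s'M};\Omega^c]^{1-\alpha}.$$

Taking $s$ just below $s^*$ and using Lemma 2, we find $s''>s^*$ with

$$\mathrm E[e^{s''M}v;\Omega^c]<\infty. \tag{9}$$

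The contribution of $\Omega^c$ is therefore analytic near $s^*$.

Now fix $D$. For $0<s<s^*$, let $p_s(\xi_0)=\mathrm E[e^{sM};\Omega_D,\xi=\xi_0]$. By Lemma 2(b), $p_s\in\ell^1(v)$. Apply $\mathrm E[\mathcal Lf]=0$ to $f=e^{sM}\mathbf 1\{\Omega_D,\xi=\xi_0\}$. The transitions described before Lemma 2 give

$$[\lambda(e^s-1)-d_J]\,p_s+d_Je^{-s/J}p_sP_D+r_s=0. \tag{10}$$

Here $r_s$ is a sum over the transitions $x\to x'$ that enter or leave $\Omega_D$. Each contributes a point mass at $\xi(x')$, of size $e^{sM(x')}$ times its stationary flow. The sign is positive for entries and negative for exits.

Entries start in $\{Y_J=0\}$ and exits end there. The total flow into or out of a state is at most $\lambda+n$ times its stationary probability. One transition changes $e^{s''M}v$ by a bounded factor. By (9), the sum defining $r_s$ thus converges absolutely in $\ell^1(v)$, uniformly for $\operatorname{Re}s\le s''$. So $r_s$ is analytic near $s^*$.

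We can rewrite (10) as

$$p_s\big(\zeta(s)-P_D\big)=\frac{e^{s/J}}{d_J}\,r_s,\qquad \zeta(s)=1+\frac{e^{s/J}\phi_J(s)}{d_J}.$$

Note that $\zeta(s)>1$ on $(0,s^*)$ and that $\zeta-1$ has a simple zero at $s^*$.

By Lemma 2(c) and Jensen's inequality, $P_Dv\le\kappa^\alpha v+K$. The sublevel sets of $v$ are finite, since $JR_1$ bounds the length of the head. Hence the lazy chain $Q=(\mathrm{Id}+P_D)/2$ is geometrically ergodic. Let $\pi_D$ be its stationary law and $\Pi$ the limit of its powers. For $\zeta>1$,

$$(\zeta-P_D)^{-1}=\frac{\Pi}{\zeta-1}+\frac12\sum_{a\ge0}\Big(\frac{2}{1+\zeta}\Big)^{a+1}(Q^a-\Pi),$$

and the series is analytic near $\zeta=1$.

It follows that $p_s-c_D\pi_D/(s^*-s)$ extends analytically in $\ell^1(v)$, for some constant $c_D$. We have $c_D\ge0$ because $p_s\ge0$. Pairing with $g_s$ and summing over $D$ completes the proof. ∎

A pole of a Laplace transform does not by itself determine a tail. Here it does, because $T$ is a mixture of Erlang variables with a common rate.

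**Lemma 4.** If $\mathrm E[e^{sN}]$ extends meromorphically near $s^*$ with a pole of order $p\ge1$, then

$$\Pr(T>t)=u(t)e^{-\theta(C)t}+O\big(e^{-(\theta(C)+\epsilon)t}\big)$$

for some $\epsilon>0$ and some polynomial $u$ of degree $p-1$.

*Proof.* Write $\theta=\theta(C)$, and note that $\theta<n$. By (2), $\Phi(\vartheta)=\mathrm E[e^{\vartheta T}]$ extends near $\theta$ with a pole of order $p$.

Let $L$ be the number of ticks of all $n$ clocks during a job's stay. It depends only on the state at arrival and on the order in which the disks tick. It is therefore independent of the times of the ticks, and

$$\Phi(\vartheta)=\mathrm E\big[(1-\vartheta/n)^{-L}\big].$$

This series converges for real $\vartheta<\theta$, and hence everywhere outside the disc $|\vartheta-n|\le n-\theta$. Integrating term by term, the density of $T$ equals

$$-\frac1{2\pi i}\oint\Phi(\vartheta)e^{-\vartheta t}\,d\vartheta,$$

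where the contour is a positively oriented rectangle around that disc.

The disc meets the line $\operatorname{Re}\vartheta=\theta$ only at $\theta$. For small $\epsilon$ we can therefore move the left side of the rectangle to $\operatorname{Re}\vartheta=\theta+\epsilon$, crossing only the pole. The residue is $e^{-\theta t}$ times a polynomial of degree $p-1$, and the remaining integral is $O(e^{-(\theta+\epsilon)t})$. Integrating the density from $t$ to $\infty$ gives the claim. ∎

**Theorem 2 (Exact Tail and Congested Disks).** Suppose that the system is stable and that a single index $J$ minimizes $\theta_j$.

(a) There are $c,\epsilon>0$ such that $\Pr(T>t)=ce^{-\theta_Jt}\big(1+O(e^{-\epsilon t})\big)$.

(b) There is $\beta>0$ such that, for every $\tau>0$, the following event has conditional probability tending to one given $N\ge\ell$, as $\ell\to\infty$. For some $J$-dimensional subcode with support size $d_J$, every disk in its support holds at least $(1-\tau)N$ tasks, and every other disk holds at most $(1-\beta)N$ tasks.

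*Proof.* (a) Take $g_s=e^{sR_1}$ in Lemma 3. It is bounded by $v$ near $s^*$, since either $R_1=0$ (when $J=1$) or $\alpha\sigma_1>s^*$. Thus $\mathrm E[e^{sN}]$ has at most a simple pole at $s^*$. By (6) it is unbounded as $s\uparrow s^*$, so the pole is present. Now apply Lemma 4.

(b) Choose $\beta>0$ with $(1-\beta)s'>s^*$, and put $\tau'=\min(\tau/J,\beta/2)$. If $J>1$, Lemma 2(b) and Markov's inequality give, for $0<s<s^*$,

$$\Pr(N\ge\ell,\ R_1>\tau'N)\le Ke^{-(s+(\sigma_1-s^*)\tau')\ell}.$$

This is $o(e^{-s^*\ell})$ when $s$ is close to $s^*$. If $J=1$, the event is empty. By Lemma 2(a), the events $\{\bar M\ge(1-\beta)\ell\}$ and $\Omega^c\cap\{M\ge(1-\beta)\ell\}$ also have probability $o(e^{-s^*\ell})$.

By (6), all three events are negligible given $N\ge\ell$. Outside them, $M\ge(1-\tau')N$, the state lies in some $\Omega_D$, and $Y_J=2J(M-\bar M)\ge\beta N$. Each disk in $\operatorname{supp}D$ holds a task of every job outside the head, and so holds at least $N-JR_1\ge(1-\tau)N$ tasks. Every other disk holds at most $N-Y_J$ tasks. ∎

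## V. Choosing the Code

Assume $0<\rho<1$. Let $\eta_k$ be the root of (1) for $j=k$ and $d_k=n$. It is the exponent obtained when all $n$ disks act as one server. The ratio $y=\eta_k/(n\mu)$ solves

$$(1+y/\rho)(1-y/k)^k=1.$$

The logarithm of the left side is concave in $y$, and $(1-y/k)^k$ increases strictly with $k$ to $e^{-y}$. Hence

$$n\mu-\lambda=\eta_1<\eta_2<\cdots,\qquad \frac{\eta_k}{n\mu}\to\omega-\rho, \tag{11}$$

where $\omega>1$ solves $\omega e^{-\omega}=\rho e^{-\rho}$.

Write $\theta_{(n,k)}$ for the exponent of an $(n,k)$ MDS code. Since $\theta_j$ increases with $d_j$, every stable $(n,k)$ code satisfies

$$\theta(C)\le\theta_{(n,k)}\le\eta_k. \tag{12}$$

The next lemma shows that intermediate weights can be ignored when they lie above a chord.

**Lemma 5.** Let $k\ge2$, and suppose that for some real $d\ge n/k$,

$$d_j\ge d+(n-d)\frac{j-1}{k-1},\qquad 1\le j\le k. \tag{13}$$

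(a) The system is stable for all $\rho<1$. Every $\theta_j$ is at least $\min\{d\mu'-\lambda,\eta_k\}$, strictly so for $1<j<k$.

(b) Suppose also that $d<n<kd$. Let $x\in(0,1)$ solve $1+x+\dots+x^{k-1}=n/d$, and put $\lambda_c=d\mu'x^k$. Then $\eta_k-(d\mu'-\lambda)$ has the sign of $\lambda_c-\lambda$, and

$$\frac{\lambda_c}{n\mu}\le\Big(\frac{n}{kd}\Big)^{(k+1)/(k-1)}<1.$$

*Proof.* (a) The right side of (13) is at least $jn/k$ at $j=1$ and $j=k$, and hence for all $j$. This gives stability, and also $d_k=n$.

Let $\vartheta=\min\{d-\lambda,\eta_k\}$, $s=\log(1+\vartheta/\lambda)$ and $\psi(z)=\vartheta/(1-e^{-s/z})$. Then $\theta_j-\vartheta$ has the sign of $\phi_j(s)$, which is the sign of $d_j-\psi(j)$. By the choice of $\vartheta$, we have $\psi(1)\le d$ and $\psi(k)\le n$. Moreover,

$$\psi'(z)=\frac{\vartheta}{s}\Big(\frac{s/(2z)}{\sinh(s/(2z))}\Big)^2$$

is strictly increasing. So $\psi$ is strictly convex and lies strictly below the chord in (13) for $1<j<k$.

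(b) Put $s=\log(d/\lambda)$ and $y=(\lambda/d)^{1/k}$. Then $\eta_k-(d-\lambda)$ has the sign of

$$\phi_k(s)=(1-y)\big[n-d(1+y+\dots+y^{k-1})\big],$$

which is the sign of $x-y$, and thus of $\lambda_c-\lambda$. Finally, let $A=n/(kd)$. The arithmetic–geometric mean inequality gives $A\ge x^{(k-1)/2}$. Hence $\lambda_c/(n\mu)=x^k/A\le A^{(k+1)/(k-1)}$. ∎

### A. MDS Codes and Flexible Storage Expansion

**Theorem 3 (Tail of the $(n,k)$ Fork-Join System).** For $1\le k\le n$ and $\lambda<n\mu$,

$$\theta_{(n,k)}=\min\{k(n-k+1)\mu-\lambda,\ \eta_k\}. \tag{14}$$

For $1<k<n$, let $\lambda_c$ be as in Lemma 5 with $d=n-k+1$. Then, for a constant $c>0$ depending on $n,k,\lambda,\mu$,

$$\Pr(T>t)\sim\begin{cases}c\,e^{-(k(n-k+1)\mu-\lambda)t},&\lambda<\lambda_c,\\ c\,t\,e^{-\eta_kt},&\lambda=\lambda_c,\\ c\,e^{-\eta_kt},&\lambda>\lambda_c.\end{cases}$$

The number of congested disks in Theorem 2(b) is $n-k+1$ for $\lambda<\lambda_c$ and $n$ for $\lambda>\lambda_c$. For $k=1$ and $k=n$, $\Pr(T>t)\sim ce^{-(n\mu-\lambda)t}$.

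*Proof.* The case $k=1$ is immediate from Theorem 2. For $k\ge2$, (13) holds with equality for $d=n-k+1$. By Lemma 5(a), only the indices $1$ and $k$ can minimize $\theta_j$, which gives (14). For $k=n$, the only minimizer is $1$, by (11). For $1<k<n$, Lemma 5(b) and Theorem 2 settle every $\lambda\ne\lambda_c$.

At $\lambda=\lambda_c$ we are in Case B, and the only $D$ is $C$. Let $0<s<s^*$. The variable $S_k$ falls at rate at most $n$, and at rate zero in the empty state. Thus $\mathrm E[\mathcal Le^{sM}]=0$ gives

$$\phi_k(s)\,\mathrm E[e^{sM}]\ge n(1-e^{-s/k})\Pr(N=0).$$

So $\mathrm E[e^{sM}]$ is unbounded as $s\uparrow s^*$, and Lemma 3 with $g_s=1$ shows that $c_C>0$.

For an MDS code, $N$ falls at rate exactly $d_1$ if $Y_1>0$, and at rate zero otherwise. Hence

$$\phi_1(s)\,\mathrm E[e^{sN}]=d_1(1-e^{-s})\,\mathrm E[e^{sM}g_s(\xi)],\qquad g_s=e^{sR_1}\mathbf 1\{Y_1=0\}. \tag{15}$$

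On $\{Y_1=0\}$, (7) gives $R_1=R_2/2$. Either $R_2=0$ (when $k=2$) or $\alpha\sigma_2>s^*$, so $|g_s|\le v$ near $s^*$. Also $\pi_C(g_{s^*})>0$, because the empty head has positive probability.

By Lemma 3, the right side of the identity in (15) has a simple pole at $s^*$. Since $\phi_1$ has a simple zero there, $\mathrm E[e^{sN}]$ has a double pole. Lemma 4 completes the proof. ∎

With $n$ fixed, a smaller $k$ means more storage. Formula (14) shows that the tail exponent benefits from only a limited amount of it.

**Corollary 1 (Best Storage Expansion).** Consider MDS codes on $n$ disks, with $\lambda$ and $\mu$ the same for all $k$.

(a) Both $k=1$ and $k=n$ have exponent $n\mu-\lambda$. Every other $k$ has a strictly larger exponent.

(b) The largest exponent is attained with storage expansion $n/k<2$.

(c) Fix a load $\rho$ for which $\omega$ is not an integer. For all large $n$, the unique best choice is $k=n-\lfloor\omega\rfloor$, and its exponent is $(\omega-\rho+o(1))n\mu$.

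*Proof.* Part (a) follows from (11) and (14), since $k(n-k+1)>n$ for $1<k<n$. For (b), replacing $k<(n+1)/2$ by $n+1-k$ preserves the first term of (14) and increases the second.

For (c), let $m=\lfloor\omega\rfloor$ and divide (14) by $n\mu$. At $k=n-m$, the first term tends to $m+1-\rho$ and the second to $\omega-\rho$, which is smaller. For large $n$ the exponent is therefore $\eta_{n-m}$. Every smaller $k$ does worse, by (11) and (12). For every larger $k$, the first term is at most $m-\rho<\omega-\rho$. ∎

### B. Binary Codes and Fixed Storage Expansion

Binary MDS codes exist only for $k\in\{1,n-1,n\}$. Nevertheless, binary codes with other parameters can attain the MDS exponent exactly.

Let $G$ be a connected loopless graph on the vertices $0,\dots,k$. Assign the data blocks $a_1,\dots,a_k$ to the nonzero vertices, and put $a_0=0$. The *graph code* of $G$ has one disk for each edge $\{i,i'\}$, which stores $a_i\oplus a_{i'}$. We write $h_2$ for the binary entropy function.

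**Theorem 4 (Binary Codes with the MDS Exponent).**

(a) Let $k\ge2$ and let $G$ be $\Delta$-regular and $\Delta$-edge-connected, so that $n=\Delta(k+1)/2$. Its graph code is stable for all $\rho<1$ and has $\theta(C)=\theta_{(n,k)}$ for $1/2\le\rho<1$.

(b) Fix $R\in(0,1)$ and $\delta\in(0,1/2)$ with $h_2(\delta)<1-R$, and let $k=\lfloor Rn\rfloor$. Choose a binary $k\times n$ generator matrix uniformly at random. With probability tending to one as $n\to\infty$, its code has dimension $k$, is stable for all $\rho<1$, and has $\theta(C)=\theta_{(n,k)}$ for all loads

$$\delta k\,e^{1-\delta k}\le\rho<1.$$

*Proof.* By Lemma 5(a) and (12), it suffices to verify (13) for some $d\ge n/k$ such that $d\mu'-\lambda\ge\eta_k$ at the stated loads.

(a) A codeword supported in an edge set $B$ comes from a labeling that is constant on each component of $G-B$ and zero on the component of vertex 0. If $B$ supports a $j$-dimensional subcode, $G-B$ therefore has at least $j+1$ components. At least $\Delta$ edges of $B$ leave each component, so $|B|\ge\Delta(j+1)/2$. This is (13) with $d=\Delta$.

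Let $A=n/(kd)=(k+1)/(2k)>1/2$. Lemma 5(b) gives $\lambda_c/(n\mu)\le A^{A/(1-A)}$. This expression equals $1/2$ at $A=1/2$, and its logarithm has derivative $(\log A+1-A)/(1-A)^2<0$. Hence $\rho\ge1/2$ implies $\lambda>\lambda_c$, as required.

(b) Take $d=\delta n$, and let $n$ be large enough that $\delta k>1$. The assumption on $\rho$ gives $\rho e^{-\rho}\ge\delta ke^{-\delta k}$, so $\omega\le\delta k$. By (11),

$$d\mu'-\lambda=(\delta k-\rho)n\mu\ge\eta_k.$$

It remains to check (13). Put $\gamma=(1-\delta)/R$, which exceeds 1 because $\delta\le h_2(\delta)$. Put $j_0=3\log_2n/(1-1/\gamma)$, and choose $\delta'\in(\delta,1/2)$ with $h_2(\delta')<1-R$.

The probability that some nonzero message is encoded with weight at most $\delta'n$ is at most $2^{k-n(1-h_2(\delta'))}\to0$. Outside this event the code has dimension $k$. It also satisfies (13) for $j<j_0$ and large $n$, since the right side is then $\delta n+O(\log n)$.

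Now let $j_0\le j\le k$, and let $f\ge1$ be the least integer exceeding $\gamma(k-j)$. If (13) fails at $j$, then at least $f$ columns vanish on some $j$-dimensional space of messages. There are at most $4\cdot2^{j(k-j)}$ such spaces. The columns vanish on a given one independently, each with probability $2^{-j}$. The failure probability is thus at most

$$4\cdot2^{j(k-j)}n^f2^{-jf}\le4\big(n2^{-j(1-1/\gamma)}\big)^f\le4n^{-2}.$$

Summing over $j$ completes the proof. ∎

### C. Numerical Examples

For the $(3,2)$ code $a,b,a\oplus b$, Lemma 5 gives $x=1/2$ and $\lambda_c=\mu$. A large backlog is caused by two disks at loads below $1/3$ and by all three disks above it.

Table I evaluates (14) for ten disks. Its first row uses the parameters of the fixed-$n$ simulations in [1], where the mean response time increases with $k$. The tail exponent ranks the codes differently. The $(10,5)$ code uses one fifth of the storage of full replication and has about three times its exponent.

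**Table I.** The exponent $\theta_{(10,k)}$ for $\mu=3$.

| $k$ | 1 | 2 | 5 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $\lambda=1$ | 29 | 51.7 | 89 | 71 | 53 | 29 |
| $\lambda=15$ | 15 | 21.6 | 29.1 | 31.8 | 32.4 | 15 |

At a fixed load and for large $n$, Corollary 1 selects one parity block if $0.41\le\rho<1$, two if $0.18\le\rho\le0.40$, and three if $0.08\le\rho\le0.17$.

Finally, suppose that $k\ge2$ divides $n$ and each data block is simply stored $n/k$ times. Then $d_j=jn/k$, so the system is stable at every load below one. By Lemma 5(a) and (11), however, its exponent is $n\mu-\lambda$, the same as with no redundancy.

## VI. Conclusion and Future Work

We determined the stability region and the response-time tail exponent for every linear code in the exponential fork-join model of Definition 1. Both depend on the code only through its generalized Hamming weights. For MDS codes, the best exponent needs storage expansion below two, and binary codes can match the MDS exponent over wide ranges of load.

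Our tail results let $t\to\infty$ with the code and the load fixed. We have not computed the prefactor $c$ or bounded its growth with $n$, which would be needed to compare codes at a given deadline. For non-MDS codes, we obtained only the exponent at the finitely many arrival rates where several indices tie. It would also be useful to treat non-exponential read times, and non-MDS systems that cancel reads only after the whole content is decoded.
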